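# Minimax recovery of piecewise constant images with bandlimited edges from noisy Fourier samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately $m$ noisy Fourier samples can recover a bounded piecewise constant image whose edges lie in the zero set of a trigonometric polynomial of degree $K$. Suppose the Gaussian noise level is $\sigma\ge m^{-A}$ for a fixed $A$, and $K\ge C_A\log^2m$. Then the worst-case mean squared error of the best sampling strategy and estimator, adaptive or not, is of order
$$\min\{1,\ K^2/m+(K^4\sigma^2/m)^{1/3}\}.$$
A convex program of quasi-polynomial size attains this rate from non-adaptive samples and tolerates model mismatch. A version of polynomial size loses a factor $m^\epsilon$. The model has only $O(K^2)$ parameters. Nevertheless, when $\log^2n\lesssim K\lesssim n$, polynomially stable recovery of all its images on a Fourier grid of side $n$ needs at least of order $Kn/\log^4n$ samples. Up to the logarithm, this is the rank that appears in structured low-rank guarantees. The barrier disappears at high precision: for fixed $K\ge12$ and $\sigma\to0$, the optimal error with a suitable polylogarithmic number of samples is $\sigma^{\Theta(1/K)}$.

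**Keywords:** Finite Rate of Innovation, Structured Low-Rank Matrix Completion, Optimal Sampling, Minimax Risk, MRI.

## 1. INTRODUCTION

A stream of Diracs is determined by about as many Fourier samples as it has parameters. This fact underlies Prony's method and the finite rate of innovation (FRI) framework [4]. It largely survives noise and irregular sampling. Hankel matrix completion interpolates the spectrum of incoherent Diracs from few random samples [6]. Even without separation, stable interpolation is possible from a number of samples polynomial in the number of Diracs and in the logarithm of the grid size [7].

Building on [5], Ongie and Jacob [3] carried the FRI idea to piecewise constant images whose edges are zeros of a trigonometric polynomial. If the polynomial has degree $K$, the image has $O(K^2)$ parameters. Under conditions on the edge curves, $O(K^2)$ exact low-pass samples determine it. Ongie, Biswas and Jacob [1] then treated random samples from a grid $\Gamma$ of side $n$. Their guarantee for nuclear norm minimization asks for $R\log^4|\Gamma|$ samples, times incoherence factors. Here $R$ is the rank of a structured matrix, and $R\asymp Kn$ for large filters. They left open the effects of noise and model mismatch, and the best sampling strategy for the model. Their later paper [2] improved the incoherence condition and gave an error bound that amplifies noise by a power of $|\Gamma|$. It remained unclear whether the gap between $Kn$ and $K^2$ belongs to the algorithm or to the problem.

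Sampling design is better understood for other models. Krahmer and Ward [8] proved total variation guarantees for the inverse-square density, and Siegel [9] found nearly optimal noiseless Fourier sampling for Besov balls. Kutyniok and Lim [10] treated cartoon images with curved edges. Alberti, Felisi and Güleken [11] found that the greater sparsity of shearlets does not reduce the sample counts given by standard frame theory. Designs for MRI are also optimized numerically [12]. We know of no earlier lower bound over all designs for the bandlimited edge model.

This work answers the questions of [1] in the worst case over the model. For noise that is at least polynomially small and $K\gtrsim\log^2m$, we find the minimax risk up to logarithms, together with a sampling density and a convex estimator that attain it. The lower bound shows that the gap between $Kn$ and $K^2$ belongs to the problem. Its proof constructs many images whose spectra are, up to tiny errors, pairwise disjoint. We also show how much precision is needed to escape this bound. Our estimator is an $\ell^1$ program over edge arcs, and we prove no new upper bound for the nuclear norm.

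## 2. THEORY

### 2.1. Signal model and noisy samples

Images are functions of $\mathbf r=(x,y)$ on the torus $[0,1]^2$, and $\hat f[\mathbf k]=\int f(\mathbf r)e^{-j2\pi\mathbf k\cdot\mathbf r}d\mathbf r$. A trigonometric polynomial has degree at most $K$ if its coefficients are supported in $\Lambda_0=[-K,K]^2$. We write $\Gamma=[-n,n]^2\cap\mathbb Z^2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1.** The class $\mathcal M_K$ consists of the complex images $f$ with $|f|\le1$ that are constant on each connected component of $\{\mu\ne0\}$, for some nonzero real trigonometric polynomial $\mu$ of degree at most $K$.

Adjacent regions may have equal amplitudes, and the curve $\{\mu=0\}$ may be singular. We observe
$$Y_i=\hat f[\mathbf k_i]+\sigma z_i,\qquad i=1,\dots,m,$$
where the $z_i$ are independent standard complex Gaussians. A *design* chooses each $\mathbf k_i\in\mathbb Z^2$ from the earlier observations and auxiliary randomness. Frequencies may be repeated and may be arbitrarily large.

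**Definition 2.** The minimax risk is
$$\mathcal E(m,K,\sigma)=\inf_{\text{design},\,\tilde f}\ \sup_{f\in\mathcal M_K}\mathbb E\|\tilde f-f\|_2^2 .$$

### 2.2. Recovery from non-uniform Fourier samples

Set
$$\psi=\frac{K^2}{m}+\Big(\frac{K^4\sigma^2}{m}\Big)^{1/3}.$$
Our main result is the following.

**Theorem 3.** *For every $A\ge1$ there is a constant $C_A$ such that, if $m\ge2$, $\sigma\ge m^{-A}$ and $K\ge C_A\log^2m$, then*
$$\frac{\min\{1,\psi\}}{C_A\log^4m}\ \le\ \mathcal E(m,K,\sigma)\ \le\ C\min\{1,\psi\}\log^9m .$$
*The upper bound holds for all $K\ge1$ and $\sigma\ge0$. Moreover, $\mathcal E\ge c\min\{1,(K^4\sigma^2/m)^{1/3}\}$ for all $K\ge4$.*

When $\psi>1$ the zero estimator gives the upper bound, so suppose $\psi\le1$. Put $n=\lfloor K/\psi\rfloor$, so that $K\le n\le m/K$. Draw $m_1=\lfloor m/2\rfloor$ frequencies independently from the density of [8],
$$p[\mathbf k]=\frac1{Z|\mathbf k|^2},\qquad \mathbf k\in\Gamma^*=\Gamma\setminus\{0\}, \tag{1}$$
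where $4\le Z\le C\log m$. Spend the remaining samples at $\mathbf k=0$.

We estimate the weighted spectrum $\Phi_f[\mathbf k]=j2\pi|\mathbf k|\hat f[\mathbf k]$, which equals $(\mathbf k/|\mathbf k|)\cdot\widehat{\nabla f}[\mathbf k]$. A unit jump across a graph $y=P(x)$, $x\in I$, contributes to it the *atom*
$$a[\mathbf k]=\int_I\frac{k_2-k_1P'(x)}{|\mathbf k|}\,e^{-j2\pi(k_1x+k_2P(x))}\,dx. \tag{2}$$
Graphs $x=P(y)$ give transposed atoms.

Fix an integer $s$ with $2\le s\le2+\log m$, and put $\eta=m^{-6}$. The dictionary $\mathcal D$ consists of the atoms, in both orientations, that satisfy the following conditions:

- $I\subset[0,1]$ is an interval of length at most $1/K$.
- $P$ is a polynomial of degree at most $s$ with $|P'|\le2$ on $I$, and its value at the left endpoint lies in $[0,1]$.
- That value, the endpoints of $I$, and the Chebyshev coefficients of $P'$ on $I$ are multiples of $\eta$.

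The Chebyshev coefficients are at most $4$ in modulus, so $|\mathcal D|\le m^{Cs}$. Dictionaries of polynomial edges appear in [16].

Let $B=C_0sK^2m^{6/s}\log m$ with $C_0$ a large absolute constant, and let $\mathcal C=\{\sum_{a\in\mathcal D}c_aa:\ c_a\in\mathbb C,\ \sum|c_a|\le B\}$. We solve the convex program
$$\operatorname{minimize}_{\Phi\in\mathcal C}\ \sum_{i\le m_1}\big|\Phi[\mathbf k_i]-j2\pi|\mathbf k_i|Y_i\big|^2. \tag{3}$$
Let $\tilde\Phi$ be a minimizer. The estimate $\tilde f$ has Fourier coefficients $\tilde\Phi[\mathbf k]/(j2\pi|\mathbf k|)$ on $\Gamma^*$ and zero outside $\Gamma$. Its coefficient at the origin is the mean of the samples taken there.

**Theorem 4.** *Let $m\ge2$, $K\ge1$, $\sigma\ge0$ and $\psi\le1$. For every $f\in L^2$,*
$$\mathbb E\|\tilde f-f\|_2^2\le C\inf_{f_0\in\mathcal M_K}\|f-f_0\|_2^2+Cs^3m^{12/s}\,\psi\log^6m .$$

The choice $s=\lceil\log m\rceil+1$ gives the upper bound in Theorem 3. For fixed $s$ the program has polynomial size. In both cases model mismatch is amplified only by an absolute constant.

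### 2.3. The rank and the required precision

The rank in [1] is $R=|\Lambda_1|-|\Lambda_1{:}\Lambda_0|$, where $\Lambda_1$ is the filter support and $|\Lambda_1{:}\Lambda_0|$ counts the shifts of $\Lambda_0$ inside it. For a square filter whose side is comparable to $n$, this gives $R\asymp Kn$.

**Theorem 5.** *For every $A\ge1$ there is a constant $C_A$ with the following property. Let $n\ge2$ and $C_A\log^2n\le K\le n/C_A$. Let $\Theta\subset\mathbb Z^2$ be a fixed or random set with*
$$|\Theta|\le\frac{Kn}{C_A\log^4n}.$$
*Then some $f\in\mathcal M_K$ has $\sum_{\mathbf k\in\Gamma}|\hat f[\mathbf k]|^2\ge K/n$, while $\max_{\Theta}|\hat f|\le n^{-A}$ with probability at least $3/4$.*

Zero data are then consistent both with the zero image and, up to noise $n^{-A}$, with $f$. So in this range of $K$, a guarantee that covers all of $\mathcal M_K$ and amplifies noise polynomially cannot replace $R$ by less than a constant times $R/\log^4n$, whatever the algorithm.

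Some lower bound on the noise is necessary in these results. The next theorem locates the transition.

**Theorem 6.** *Let $0<\sigma\le1/3$.*

*(a) For every $m\ge1$ and every integer $d$ with $2\le d\le K/6$,*
$$\mathcal E(m,K,\sigma)\ge c\,m^{-1-2/d}\,(\sigma^2/m)^{d/K}.$$

*(b) For every $K\ge1$ and $m\ge C\log^C(1/\sigma)$,*
$$\mathcal E(m,K,\sigma)\le CK\sigma^{1/(30K)}.$$

If $K,m\to\infty$ and $\log(1/\sigma)=o(K\log m)$, part (a) gives $\mathcal E\ge m^{-1-o(1)}$. For $K\ge12$, taking $d=2$ gives $\mathcal E\ge cm^{-3}\sigma^{4/K}$. Thus, for fixed $K\ge12$ and small $\epsilon$, reaching error $\epsilon$ with polylogarithmically many samples takes $\Theta(K\log(1/\epsilon))$ bits of precision. The design in (b) uses frequencies as large as a power of $1/\sigma$, and we do not claim that its decoder is efficient.

### 2.4. Hidden images and the structure of the edge set

Theorems 5 and 6(a), and the term $K^2/m$ in the lower bound, come from one construction.

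**Proposition 7.** *There is an absolute $c_1>0$ with the following property. Let $d\ge2$ and $J,L\ge1$ be integers with $Ld(J+2)\le K$. Let $0<\beta\le1$ and $\lambda\ge2$. Then there are $N\ge c_1L^2/\beta$ images $f_\nu\in\mathcal M_K$ and pairwise disjoint sets $W_\nu\subset\mathbb Z^2$ such that*
$$\|f_\nu\|_2^2\ge c_1\beta^{1+2/d}/\lambda,\qquad |\hat f_\nu[\mathbf k]|\le\lambda^{-J}\quad\text{for all }\mathbf k\notin W_\nu .$$

Each image is a periodic array of thin layered lenses. Clusters with vanishing moments are the classical way to hide a signal from low-pass data [13]. Here the cluster is also hidden from all frequencies outside a narrow wedge, however large.

The upper bounds rely on cutting the edge set into few simple arcs. The next two lemmas follow the subdivision method of Yomdin [14] and Bombieri and Pila [15].

**Lemma 8.** *Let $f\in\mathcal M_K$, $s\ge1$ and $\eta>0$. There is an image $g$, with $|g|\le1$ and $\|f-g\|_1\le\eta$, that is locally constant off a smooth curve $E$. The curve meets the line $x=0$ in at most $4K$ points. It consists of at most $CsK^2$ open arcs and their endpoints, and each arc has these properties:*

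1. *It lies in one cell of the grid of side $1/K$, and the jump of $g$ across it is a constant of modulus at most $1$.*
2. *It is either a vertical segment or a graph $y=\phi(x)$. It is also either a horizontal segment or a graph $x=\phi(y)$.*
3. *For each such graph, $\phi^{(s)}$ and $\phi^{(s+1)}$ are monotone. At least one of the graphs has $|\phi'|\le1$.*

**Lemma 9.** *Let $s\ge1$ and $0<\eta\le1/2$. Let $v$ be a smooth real function on an open interval of length at most $1$, with $|v|\le1$ and $v^{(s)}$ monotone. Apart from a set of length at most $\eta$, the interval splits into at most $C\eta^{-1/s}\log(1/\eta)$ subintervals. On each of them, $v$ is within $\eta$ of a polynomial of degree less than $s$.*

We also need a one-sided restricted isometry. Its proof uses Maurey's sampling argument at every dyadic level, in the manner of [17, 18].

**Lemma 10.** *Let $\mathcal F$ be a set of at most $e^H$ real functions bounded by $1$, where $H\ge1$. Let $p_N$ be the empirical measure of $N$ independent draws from a probability measure $p$. There is a random variable $X$ with $\mathbb EX\le CH\log^2(2N)/N$ such that*
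$$\|\Delta\|_{L^2(p)}^2\le96\|\Delta\|_{L^2(p_N)}^2+X\qquad\text{for all }\Delta\in\operatorname{conv}\mathcal F .$$

Finally, every $f\in\mathcal M_K$ satisfies
$$\sum_{\mathbf k\notin\Gamma}|\hat f[\mathbf k]|^2\le8K/n. \tag{4}$$
Indeed, $\mu$ has at most $2K$ zeros on almost every horizontal line, so $\|f(\cdot+t,\cdot)-f\|_2^2\le8Kt$. For $|k_1|>n$, the average of $|e^{j2\pi k_1t}-1|^2$ over $t\in[0,1/n]$ is at least $1$. Hence these frequencies carry energy at most $4K/n$. The same holds for $|k_2|>n$.

## 3. PROOFS

### 3.1. Proof of Proposition 7

*The profile.* Define $u$ on $[-1,1]$ by $u(\cos\vartheta)=\operatorname{sign}\sin((J+1)\vartheta)$ for $0<\vartheta<\pi$. It is constant between the $J+2$ points $t_l=\cos(l\pi/(J+1))$, $0\le l\le J+1$. The square wave is orthogonal to $\sin\vartheta,\dots,\sin J\vartheta$ on $[0,\pi]$. This gives the classical identity
$$\int_{-1}^1u(t)t^l\,dt=0,\qquad0\le l<J. \tag{5}$$

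*One lens.* Let $\tau=\tau_0\beta^{1/d}$, where $\tau_0$ is a small absolute constant. For a slope $\theta\in[0,1]$, let $P_\theta$ be the Taylor polynomial of degree $d$ of $\zeta\mapsto\sin(\theta\arcsin\zeta)$. Put
$$w(x)=\frac{\sin^22\pi\tau-\sin^22\pi x}{\tau},\qquad \phi(x,t)=\frac1{2\pi}\arcsin\Big(P_\theta(\sin2\pi x)+\frac\beta\lambda\,t\,w(x)\Big).$$

The function $\sin(\theta\arcsin\zeta)$ is bounded by $1$ on $|\zeta|\le1/2$. For complex $|x|\le2\tau$ we have $|\sin2\pi x|\le13\tau$. Cauchy's estimates therefore give
$$|P_\theta(\sin2\pi x)-\sin2\pi\theta x|\le2(26\tau)^{d+1}\le C\beta\tau. \tag{6}$$
Also $|w(x)|\le C\tau$. So for $\tau_0$ small, the argument of the arcsine has modulus below $1/2$ whenever $|x|\le2\tau$ and $|t|\le\lambda$. On this complex domain $\phi$ is analytic and $|\partial_t\phi|\le1$.

For real $|x|<\tau$ and $|t|<1$, the map $t\mapsto\phi(x,t)$ is increasing. Define $h_\theta(x,\phi(x,t))=u(t)$ there, and $h_\theta=0$ elsewhere in $\mathbb R^2$. Its support lies in $(-1/4,1/4)^2$. Since $\partial_t\phi\ge\beta w/(2\pi\lambda)$,
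$$\|h_\theta\|_2^2=\iint\partial_t\phi\,dt\,dx\ge c\beta\tau^2/\lambda .$$
The layers of the lens close up at $x=\pm\tau$. Their boundaries thus lie in the zero set of
$$\mu_\theta=\prod_{l=0}^{J+1}\Big(\sin2\pi y-P_\theta(\sin2\pi x)-\frac\beta\lambda t_lw(x)\Big),$$
which has degree at most $d(J+2)$.

*Its spectrum.* We claim that, for an absolute constant $C_1$,
$$|\operatorname{Im}(\phi(x,t)-\theta x)|\le C_1\beta|\operatorname{Im}x|\qquad\text{when }|x|=\tau,\ |t|\le\lambda. \tag{7}$$
By (6), the function $\phi(x,0)-\theta x$ is at most $C\beta\tau$ in modulus on $|x|\le2\tau$. Its derivative is therefore at most $C\beta$ on $|x|\le\tau$. It is real on the real axis, so (7) holds for $t=0$. On the circle $|x|=\tau$,
$$|w(x)|\le C|\tau^2-x^2|/\tau=2C|\operatorname{Im}x|.$$
Hence $|\phi(x,t)-\phi(x,0)|\le C\beta|\operatorname{Im}x|$, which proves (7).

The Fourier transform of the lens at $\xi\in\mathbb R^2$ is
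$$\hat h_\theta(\xi)=\int_{-\tau}^{\tau}\int_{-1}^1u(t)F(x,t)\,dt\,dx,\qquad F=\partial_t\phi\;e^{-j2\pi(\xi_1x+\xi_2\phi)} .$$
Suppose that $\xi$ lies outside the wedge
$$V_\theta=\{\xi:\ |\xi_1+\theta\xi_2|<C_1\beta|\xi_2|\}.$$
Move the $x$-integral to the half of the circle $|x|=\tau$ on which $(\xi_1+\theta\xi_2)\operatorname{Im}x\le0$. By (7), $|F(x,t)|\le1$ there for all complex $|t|\le\lambda$. The $l$-th Taylor coefficient of $F(x,\cdot)$ is thus at most $\lambda^{-l}$. By (5), the inner integral is at most $2\sum_{l\ge J}\lambda^{-l}\le4\lambda^{-J}$. The contour has length $\pi\tau\le1/4$, so
$$|\hat h_\theta(\xi)|\le\lambda^{-J}\qquad\text{for }\xi\notin V_\theta .$$

*An array of lenses.* For $\mathbf q\in\{0,\dots,L-1\}^2$, define the periodic image
$$f_{\theta,\mathbf q}(\mathbf r)=\sum_{\boldsymbol\ell\in\mathbb Z^2}e^{j2\pi\mathbf q\cdot\boldsymbol\ell/L}\,h_\theta(L\mathbf r-\boldsymbol\ell).$$
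The summands have disjoint supports, and their edges lie in $\{\mu_\theta(L\mathbf r)=0\}$. Hence $f_{\theta,\mathbf q}\in\mathcal M_K$ and $\|f_{\theta,\mathbf q}\|_2=\|h_\theta\|_2$. Its Fourier coefficient at $\mathbf k$ is $\hat h_\theta(\mathbf k/L)$ if $\mathbf k\equiv\mathbf q\pmod L$, and zero otherwise.

Take $W_{\theta,\mathbf q}=V_\theta\cap(\mathbf q+L\mathbb Z^2)$, with $\theta$ ranging over the multiples of $2C_1\beta$ in $[0,1]$. These sets are pairwise disjoint, and there are at least $L^2/(2C_1\beta)$ of them. ∎

### 3.2. The lower bounds

We use the testing arguments of Le Cam and Assouad [19]; see [22] for their use with adaptive designs. Suppose two experiments have mean responses that differ by at most $\delta$ at every frequency. For any design, the chain rule bounds the Kullback–Leibler divergence between their transcripts by $m\delta^2/\sigma^2$. Pinsker's inequality then gives
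$$d_{\rm TV}\le\sqrt{m\delta^2/(2\sigma^2)}. \tag{8}$$

*Searching for a hidden image.* Apply Proposition 7 with $\beta=\min\{1,c_1L^2/(4m)\}$, so that $N\ge4m$. We claim that
$$\lambda^{-2J}\le\frac{\sigma^2}{8m}\quad\Longrightarrow\quad\mathcal E\ge\frac{c_1\beta^{1+2/d}}{16\lambda}. \tag{9}$$
Run any design on the zero image. It visits at most $m$ of the sets $W_\nu$, so some $W_\nu$ is visited with probability at most $1/4$.

Consider the auxiliary experiment whose mean response is $\hat f_\nu$ on $W_\nu$ and zero elsewhere. With the same noise and randomness, its transcript agrees with that of the zero image unless the latter visits $W_\nu$. These two laws are therefore within $1/4$ in total variation. By (8), the auxiliary law is also within $1/4$ of the law under $f_\nu$.

So the laws under $0$ and $f_\nu$ are within $1/2$. Under one of them, the estimation error is at least $\|f_\nu\|_2/2$ with probability at least $1/4$. This proves (9).

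For Theorem 3, take
$$\lambda=2,\quad J=\lceil\log_2(\sqrt{8m}\,m^A)\rceil,\quad d=\lceil\log m\rceil+2,\quad L=\Big\lfloor\frac K{d(J+2)}\Big\rfloor .$$
We have $d(J+2)\le CA\log^2m$, so $L\ge1$ when $C_A$ is large. Since $\beta\ge c/m$, also $\beta^{2/d}\ge c$. Thus (9) gives
$$\mathcal E\ge c\min\Big\{1,\ \frac{K^2}{A^2m\log^4m}\Big\}. \tag{10}$$

For Theorem 6(a), take $L=1$, $J=\lfloor K/d\rfloor-2$ and $\lambda=2(8m/\sigma^2)^{1/(2J)}$. Then $J\ge K/(2d)$, and (9) is the stated bound.

*The term due to noise.* Let $\phi(x)=\frac1{2\pi}\arcsin(\frac12\cos2\pi x)$. Direct differentiation shows that $|\phi''|\ge c$ on $|x|\le1/8$. For $0<\alpha\le1/4$, define
$$g(x,y)=\operatorname{sign}(y-\phi(x))\quad\text{if }|x|<1/8\text{ and }|y-\phi(x)|<\alpha,$$
and $g=0$ elsewhere. Its support lies in $(-1/2,1/2)^2$, and $\|g\|_2^2=\alpha/2$. Its edges lie in the zero set of the degree-four polynomial
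$$(\cos2\pi x-2^{-1/2})\prod_{t=-1,0,1}\big(2\sin2\pi(y-\alpha t)-\cos2\pi x\big).$$

The transform of $g$ factors as
$$\hat g(\xi)=\int_{-\alpha}^{\alpha}\operatorname{sign}(t)e^{-j2\pi\xi_2t}dt\ \cdot\int_{-1/8}^{1/8}e^{-j2\pi(\xi_1x+\xi_2\phi(x))}dx .$$
The first factor is at most $C\alpha\min\{1,\alpha|\xi_2|\}\le C\alpha^{3/2}|\xi_2|^{1/2}$. The second is at most $C|\xi_2|^{-1/2}$, by van der Corput's lemma [20, Ch. VIII]. Hence $|\hat g|\le C\alpha^{3/2}$ everywhere.

Let $L=\lfloor K/4\rfloor$, and let $g_{\boldsymbol\ell}=g(L\,\cdot-\boldsymbol\ell)$ be the $L^2$ disjoint copies of $g$ on the torus. Every signed sum $\sum\omega_{\boldsymbol\ell}g_{\boldsymbol\ell}$ belongs to $\mathcal M_K$. Flipping one sign changes each Fourier coefficient by at most $C\alpha^{3/2}/L^2$. Choose
$$\alpha=\min\{1/4,\ c(L^4\sigma^2/m)^{1/3}\}.$$
By (8), neighboring laws are then within $1/2$ in total variation.

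Under uniformly random signs, any estimate of $\omega_{\boldsymbol\ell}$ is therefore wrong with probability at least $1/4$. Apply this to the sign of $\operatorname{Re}\langle\tilde f,g_{\boldsymbol\ell}\rangle$. Each wrong sign costs at least $\|g_{\boldsymbol\ell}\|_2^2$, so $\mathcal E\ge\alpha/8$. Together with (10), this proves the lower bounds in Theorem 3. ∎

*Proof of Theorem 5.* Apply Proposition 7 with
$$\lambda=2,\quad J=\lceil A\log_2n\rceil,\quad d=\lceil\log n\rceil+2,\quad L=\Big\lfloor\frac K{d(J+2)}\Big\rfloor,\quad\beta=\frac{18e^2K}{c_1n}.$$
We may assume $c_1\le1$. For $C_A$ large, $L\ge1$ and $1/n\le\beta\le1$, so $\beta^{2/d}\ge e^{-2}$. Then $\|f_\nu\|_2^2\ge9K/n$. By (4), the energy of $f_\nu$ on $\Gamma$ is at least $K/n$.

There are $N\ge cKn/(A^2\log^4n)\ge4|\Theta|$ disjoint sets $W_\nu$. Hence one of them meets $\Theta$ with probability at most $1/4$. Off that set, $|\hat f_\nu|\le2^{-J}\le n^{-A}$. ∎

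### 3.3. Proofs of Lemmas 8–10

*Proof of Lemma 8.* Choose a small $t>0$ such that $\pm t$ are regular values of $\mu$, the set $\{|\mu|\le t\}$ has area at most $\eta$, and $\mu$ is not identically $\pm t$ on any grid line. Put $g=f\chi_{\{|\mu|>t\}}$ and $E=\{\mu=\pm t\}$. Each component of $E$ is a closed analytic curve with constant jump. Each grid line meets $E$ in at most $4K$ points.

Where $\mu_y\ne0$, the curve is locally a graph $y=\phi(x)$. Along it, $d/dx=\mu_y^{-1}(\mu_y\partial_x-\mu_x\partial_y)$. By induction,
$$\phi^{(l)}=Q_l/\mu_y^{2l-1},$$
where $Q_l$ is a trigonometric polynomial of degree at most $(2l-1)K$. Define $Q_l'$ in the same way with $x$ and $y$ exchanged.

Cut $E$ at its at most $8K^2$ grid crossings. For each of the seven polynomials
$$Q\in\{\mu_x,\ \mu_y,\ \mu_x^2-\mu_y^2,\ Q_{s+1},\ Q_{s+2},\ Q'_{s+1},\ Q'_{s+2}\},$$
also cut at the zeros of $Q$ on those components where $Q\not\equiv0$.

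Near such a zero, the complex curve $\mu=\pm t$ is smooth and $Q$ restricts to a nonzero holomorphic function on it. The zero is thus an isolated complex solution of $\mu\mp t=Q=0$. In the variables $e^{j2\pi x}$ and $e^{j2\pi y}$, these are polynomial equations of total degrees at most $4K$ and $4(2s+3)K$. Bézout's theorem bounds the number of isolated solutions by the product of the degrees [21]. So there are at most $CsK^2$ cuts.

Every component receives a cut. Indeed, a component that misses the grid is a closed planar curve, on which $\mu_x$ vanishes somewhere but not identically. The number of arcs therefore equals the number of cuts. On each arc, each of the seven polynomials is identically zero or has constant sign. Properties 1–3 follow. ∎

*Proof of Lemma 9.* Let $x$ be at distance $\rho$ from the boundary. By monotonicity, on one side of $x$ the function $v^{(s)}$ keeps its sign and has modulus at least $|v^{(s)}(x)|$. An $s$-th finite difference of $v$ on that side is at most $2^s$ in modulus. Letting its step tend to $\rho/s$ gives
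$$|v^{(s)}(x)|\le(2s/\rho)^s.$$
On an interval of length $\ell$ at distance at least $\rho$ from the boundary, the Taylor error is thus at most $(2s\ell/\rho)^s/s!\le(2e\ell/\rho)^s$.

Discard the points within $\eta/2$ of the boundary. Split the rest into $O(\log(1/\eta))$ intervals on which the distance to the boundary lies in a range $[\rho,2\rho]$. Divide each of these into $\lceil2e\eta^{-1/s}\rceil$ equal parts. ∎

*Proof of Lemma 10.* Let $\gamma$ run through $1,\frac12,\frac14,\dots,\gamma_0$, where $\gamma_0$ is the first such value not exceeding $N^{-1/2}$. Fix $\gamma$ and put $T=\lceil2\gamma^{-2}\log(2N)\rceil$. There are at most $e^{HT}$ averages $\Delta'$ of $T$ elements of $\mathcal F$.

Given $\Delta$, draw the $T$ elements at random according to its convex weights. By Hoeffding's inequality, $|\Delta'-\Delta|>\gamma$ at any given point with probability at most $1/N$. Hence some $\Delta'$ is within $\gamma$ of $\Delta$ outside a set of $(p+p_N)$-measure at most $2/N$.

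For a fixed set $G$ we have $\mathbb E\exp(N[\frac12p(G)-p_N(G)])\le1$. Let $X_\gamma$ be the maximum of $\frac12p(G)-p_N(G)$ over the sets $G=\{|\Delta'|>2\gamma\}$. Jensen's inequality gives $\mathbb EX_\gamma\le HT/N$. For every $\Delta$, the two facts together give
$$p(|\Delta|>3\gamma)\le2p_N(|\Delta|>\gamma)+2X_\gamma+6/N .$$
Multiply by $36\gamma^2$, sum over $\gamma$, and use the pointwise bounds
$$\Delta^2\le36\gamma_0^2+36\sum_\gamma\gamma^2\chi_{\{|\Delta|>3\gamma\}},\qquad\sum_\gamma\gamma^2\chi_{\{|\Delta|>\gamma\}}\le\tfrac43\Delta^2 .$$
There are $O(\log2N)$ levels, and $\gamma^2T\le C\log2N$ at each. This gives the stated bound on $\mathbb EX$. ∎

### 3.4. Proof of Theorem 4

*Approximation by atoms.* Fix $f_0\in\mathcal M_K$ and apply Lemma 8 with $\eta=m^{-6}$. Then $|\Phi_{f_0}-\Phi_g|\le Cn\eta$ on $\Gamma^*$. Write each arc as a graph with $|\phi'|\le1$. The function $\Phi_g$ is a sum over the arcs of expressions (2), or their transposes, with $\phi$ in place of $P$ and coefficients of modulus at most $1$.

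Apply Lemma 9 to $\phi'$ on each arc. For $C_0$ large, this produces at most $B$ pieces in total. Shrink each piece so that its endpoints lie in $\eta\mathbb Z$, discarding it if nothing remains. Then round the Chebyshev coefficients of the approximating polynomial and the value of $\phi$ at the left endpoint. This gives an atom of $\mathcal D$ with
$$|P'-\phi'|\le(s+1)\eta\le1,\qquad|P-\phi|\le(s+2)\eta .$$
Each piece contributes an error of at most $Cns\eta$ on $\Gamma^*$, and the omitted intervals contribute at most $CB\eta$ in total. Since $K^2\le m$, $n\le m$ and $s\ge2$, we obtain $\Phi_0\in\mathcal C$ with
$$\max_{\Gamma^*}|\Phi_{f_0}-\Phi_0|\le CBns\eta\le Cm^{-1/2}. \tag{11}$$

*Size of the atoms.* Every $a\in\mathcal D$ satisfies
$$|a[\mathbf k]|\le3/K,\qquad\sum_{\mathbf k\in\Gamma^*}|a[\mathbf k]|^2\le Cn/K. \tag{12}$$
The first bound is immediate from (2). For the second, fix $k_2$ and apply Parseval's identity in $k_1$ to $\chi_Ie^{-j2\pi k_2P}$ and $\chi_IP'e^{-j2\pi k_2P}$. Then sum over $k_2$.

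*Least squares.* Write $\|\cdot\|_p$ for the norm of $L^2(p)$, and $\|\cdot\|_{\rm emp}$ for its empirical version on $\mathbf k_1,\dots,\mathbf k_{m_1}$. Put
$$\Delta=\tilde\Phi-\Phi_0\in2\mathcal C,\qquad e=\Phi_f-\Phi_0,\qquad\varepsilon_i=j2\pi|\mathbf k_i|\sigma z_i .$$
By (1) and (11),
$$Z\|e\|_p^2\le C\|f-f_0\|_2^2+CZ/m. \tag{13}$$
Optimality in (3) gives $\|\Delta\|_{\rm emp}^2\le2\operatorname{Re}\langle\Delta,e+\varepsilon\rangle_{\rm emp}$. Hence
$$\|\Delta\|_{\rm emp}^2\le4\|e\|_{\rm emp}^2+8B\max_{a\in\mathcal D}|\langle a,\varepsilon\rangle_{\rm emp}|. \tag{14}$$

Let $H=Cs\log m$, with $C$ so large that $e^H\ge4|\mathcal D|+1$. Given the frequencies, $\langle a,\varepsilon\rangle_{\rm emp}$ is a centered complex Gaussian with variance $4\pi^2\sigma^2V_a/m_1$, where
$$V_a=\frac1{m_1}\sum_i|\mathbf k_i|^2|a[\mathbf k_i]|^2 .$$
By (12), the summands are at most $M=18n^2/K^2$ and have mean at most $Cn/K$. A variable $U\in[0,M]$ satisfies $\mathbb E\exp(U/M)\le\exp(2\mathbb EU/M)$. Using this and $n\le m/K$,
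$$\mathbb E\max_aV_a\le Cn/K+MH/m_1\le CHn/K .$$
The Gaussian maximal inequality and Jensen's inequality now give
$$\mathbb E\max_a|\langle a,\varepsilon\rangle_{\rm emp}|\le C\sigma H\sqrt{n/(Km)}. \tag{15}$$

*Conclusion.* The real and imaginary parts of $\Delta$ lie in $12B/K$ times the convex hull of
$$\{0,\ \pm\tfrac K3\operatorname{Re}a,\ \pm\tfrac K3\operatorname{Im}a:\ a\in\mathcal D\}.$$
Lemma 10, with (14) and (15), yields
$$\mathbb E\|\Delta\|_p^2\le C\Big(\|e\|_p^2+B\sigma H\sqrt{\frac n{Km}}+\frac{B^2H\log^2m}{K^2m}\Big).$$

The squared error of $\tilde f$ has three parts:

- On $\Gamma^*$ it equals $Z\|\Delta-e\|_p^2/(4\pi^2)$.
- At the origin its mean is at most $2\sigma^2/m\le2\psi$.
- Outside $\Gamma$ it is at most $2\|f-f_0\|_2^2+16K/n$, by (4).

The choice of $n$ gives $K/n\le2\psi$ and
$$K^2\sigma\sqrt{n/(Km)}\le K^2\sigma/\sqrt{m\psi}\le\psi .$$
Insert (13), the bound $K^2/m\le\psi$, and the values of $B$ and $H$. Taking the infimum over $f_0$ completes the proof. ∎

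### 3.5. Proof of Theorem 6(b)

We first prove a deterministic stability estimate.

**Proposition 11.** *Let $K\ge1$, $0<\delta<1$ and $b=\log(1/\delta)$. There is a set $\Theta\subset\mathbb Z^2$ with $|\Theta|\le Cb^C$ such that every $h\in\mathcal M_K$ with $\max_\Theta|\hat h|\le\delta$ satisfies*
$$\|h\|_1\le CK\delta^{1/(6K+3)}.$$

*Proof.* The bound is trivial if $b<K$ or if $b$ is below an absolute constant, so we exclude these cases. After increasing $\delta$ slightly, we may also assume that $1/\delta$ is an integer. We write $\operatorname{poly}(b)$ for quantities bounded by $Cb^C$. For $|l|\le K$, put
$$h_l(y)=\int_0^1h(x,y)e^{-j2\pi lx}dx .$$

*Step 1: slices.* For almost every $y$, the function $v=\operatorname{Re}h(\cdot,y)$ is a step function with at most $2K$ jumps. Choose an even number of its jump points $x_i$ so that $P(x)=\pm\prod_i\sin\pi(x-x_i)$ satisfies $vP\ge0$. This is a real trigonometric polynomial of degree at most $K$, and $|P|\le1$.

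Let $\kappa=\int|v|$. The points within $\kappa/(8K)$ of some $x_i$ have measure at most $\kappa/2$. Elsewhere $|P|\ge(\kappa/4K)^{2K}$. Therefore
$$(\kappa/4K)^{2K+1}\le\int vP\le\sum_{|l|\le K}|h_l(y)| .$$
Treat the imaginary part in the same way, and integrate over $y$ using Jensen's inequality. This gives
$$\|h\|_1\le8K\Big(\sum_{|l|\le K}\|h_l\|_1\Big)^{1/(2K+1)}. \tag{16}$$

*Step 2: piecewise polynomials.* Apply Lemma 8 to $h$ with $\eta=\delta$ and $s=\lceil b\rceil$, and define $g_l$ from $g$ as above. Let $G_l(x)=\int_0^xe^{-j2\pi lt}dt$. For almost every $y$, integration by parts gives
$$g_l(y)=g(0,y)G_l(1)-\sum_{\text{arcs}}c_{\rm arc}\,G_l(\phi(y))\chi_I(y).$$
The sum runs over the arcs that are graphs $x=\phi(y)$, $y\in I$, and $|c_{\rm arc}|\le1$. The first term is a step function with at most $4K$ jumps.

Lemma 9 approximates each $\phi$ within $\delta$ by polynomials of degree less than $s$ on $O(b)$ pieces, apart from a set of length $\delta$. The function $G_l$ is $1$-Lipschitz. Since $|l|\le b$, it is within $\delta$ of its Taylor polynomial of degree $Cb$ on $[-1,2]$. Compose these approximations, and shrink the pieces so that their endpoints lie in $\delta\mathbb Z$.

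It follows that $h_l$ is within $\operatorname{poly}(b)\,\delta$, in $L^1$, of a member of the following family $\mathcal P$. It consists of the piecewise polynomials on $[0,1]$ with at most $S=\operatorname{poly}(b)$ pieces, degree at most $D=\lceil Cb^2\rceil$, and breakpoints in $\delta\mathbb Z$.

*Step 3: sampling $\mathcal P$.* Let $P$ be a polynomial of degree at most $D$ on an interval $I$ of length $\ell$. Expansion in Legendre polynomials gives $\|P\|_\infty\le(D+1)\ell^{-1/2}\|P\|_2$. The total variation of $P\chi_I$ is at most $CD\|P\|_\infty$. Hence
$$|\widehat{P\chi_I}[k]|\le\min\{\ell^{1/2},\ CD^2\ell^{-1/2}/|k|\}\,\|P\|_2 .$$
Take first the geometric mean of the two bounds, and then the second bound alone with $\ell\ge\delta$. By Cauchy–Schwarz, every $v\in\mathcal P$ with $\|v\|_2=1$ satisfies
$$(1+|k|)|\hat v[k]|^2\le M:=CSD^2,\qquad|\hat v[k]|^2\le\frac{CSD^4}{\delta k^2}. \tag{17}$$
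At least half of its energy therefore lies in $|k|\le n_1$, for some $n_1=\operatorname{poly}(b)/\delta$.

Draw $k$ from this range with probability $1/(Z_1(1+|k|))$, where $Z_1\le Cb$. The variable $(1+|k|)|\hat v[k]|^2$ has mean at least $1/(2Z_1)$ and is at most $M$. So it is at least $1/(4Z_1)$ with probability at least $1/(4Z_1M)$.

The family $\mathcal P$ is a union of at most $(1+1/\delta)^S$ subspaces of dimension at most $S(D+1)$. Their unit spheres have $(16Z_1M)^{-1/2}$-nets with $e^{\operatorname{poly}(b)}$ points in total. By a union bound, some set $\Theta_1$ of $\operatorname{poly}(b)$ frequencies contains, for every net point, a frequency $k$ with
$$\sqrt{1+|k|}\,|\hat v[k]|\ge1/(2\sqrt{Z_1}).$$
The first bound in (17) extends this to every unit vector of $\mathcal P$, with half the constant. Thus
$$\|v\|_2\le\operatorname{poly}(b)\,\delta^{-1/2}\max_{\Theta_1}|\hat v|\qquad\text{for all }v\in\mathcal P .$$

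Take $\Theta=\{-K,\dots,K\}\times\Theta_1$, and suppose $|\hat h|\le\delta$ on $\Theta$. The approximant of $h_l$ from Step 2 then has Fourier coefficients at most $\operatorname{poly}(b)\,\delta$ on $\Theta_1$. Hence
$$\sum_l\|h_l\|_1\le\operatorname{poly}(b)\,\delta^{1/2}\le C\delta^{1/3},$$
and (16) finishes the proof. ∎

To deduce Theorem 6(b), sample once on the set $\Theta$ given by Proposition 11 for $\mathcal M_{2K}$ and $\delta=\sqrt\sigma$. Fix a countable $L^1$-dense subset of $\mathcal M_K$. Output its first element $\tilde f$ whose residuals are all less than $\delta$ in modulus, or zero if there is none.

Except with probability $|\Theta|e^{-1/(4\sigma)}\le C\sigma$, all noise terms are at most $\delta/2$ in modulus. In that case such an $\tilde f$ exists. The image $h=(f-\tilde f)/2$ then belongs to $\mathcal M_{2K}$ and has $|\hat h|\le\delta$ on $\Theta$. Therefore
$$\|f-\tilde f\|_2^2\le4\|h\|_1\le CK\sigma^{1/(24K+6)}\le CK\sigma^{1/(30K)}.$$
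On the exceptional event the squared error is at most $4$. ∎

## 4. DISCUSSION AND CONCLUSION

Under the assumptions of Theorem 3, an optimal strategy for the bandlimited edge model, up to logarithms, is to sample with the inverse-square density out to frequency
$$n\asymp\min\{m/K,\ (m/K\sigma^2)^{1/3}\}.$$
Adaptivity gains at most logarithmic factors. The two terms of the risk cross at $\sigma=K/m$, and the model has a different value on each side.

For $m^{-A}\le\sigma\le K/m$, the risk is $K^2/m$ up to logarithms. Images in $\mathcal M_K$ have total variation $O(K)$, and $K^2/m$ is the rate that discrete total variation theory [8] already associates with that bound. In this range the finite number of parameters brings no polynomial gain in the worst case.

For larger noise the model does help. Consider instead all images with $|f|\le1$ and total variation at most $K$, and suppose $K^4\sigma^2\le m$. Apply the sign-flipping argument of Section 3.2 to $\lfloor K/4\tau\rfloor$ disjoint squares of side $\tau=c(\sigma^2/m)^{1/4}$. It gives a risk of at least $c(K^4\sigma^2/m)^{1/4}$. The edge model improves this exponent from $1/4$ to $1/3$.

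The lower bounds are worst-case statements, and they use thin layered regions. Images with well-separated edges may be much easier. The logarithmic factors are not optimized, and the dictionary in (3) is too large for direct practical use. We do not know whether a structured low-rank program attains the exponent $1/3$, or whether the stability in Proposition 11 can be achieved with low-pass samples.

## REFERENCES

[1] G. Ongie, S. Biswas and M. Jacob, "Structured low-rank recovery of piecewise constant signals with performance guarantees," *Proc. IEEE ICIP*, 2016; arXiv:1604.04888.

[2] G. Ongie, S. Biswas and M. Jacob, "Convex recovery of continuous domain piecewise constant images from non-uniform Fourier samples," *IEEE Trans. Signal Process.* 66, 2018; arXiv:1703.01405.

[3] G. Ongie and M. Jacob, "Off-the-grid recovery of piecewise constant images from few Fourier samples," *SIAM J. Imaging Sci.* 9, 2016.

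[4] M. Vetterli, P. Marziliano and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.* 50, 2002.

[5] H. Pan, T. Blu and P. L. Dragotti, "Sampling curves with finite rate of innovation," *IEEE Trans. Signal Process.* 62, 2014.

[6] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory* 60, 2014.

[7] X. Chen, D. M. Kane, E. Price and Z. Song, "Fourier-sparse interpolation without a frequency gap," *Proc. FOCS*, 2016.

[8] F. Krahmer and R. Ward, "Stable and robust sampling strategies for compressive imaging," *IEEE Trans. Image Process.* 23, 2014.

[9] J. W. Siegel, "Nearly optimal bounds on the Fourier sampling numbers of Besov spaces," arXiv:2508.13991, 2025.

[10] G. Kutyniok and W.-Q Lim, "Optimal compressive imaging of Fourier data," *SIAM J. Imaging Sci.* 11, 2018.

[11] G. S. Alberti, A. Felisi and I. Güleken, "On the sample complexity of Fourier compressed sensing: wavelets versus shearlets," arXiv:2607.20020, 2026.

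[12] J. P. Haldar and D. Kim, "OEDIPUS: An experiment design framework for sparsity-constrained MRI," *IEEE Trans. Med. Imaging* 38, 2019.

[13] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.* 23, 1992.

[14] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.* 57, 1987.

[15] E. Bombieri and J. Pila, "The number of integral points on arcs and ovals," *Duke Math. J.* 59, 1989.

[16] V. Chandrasekaran, M. B. Wakin, D. Baron and R. G. Baraniuk, "Representation and compression of multidimensional piecewise functions using surflets," *IEEE Trans. Inf. Theory* 55, 2009.

[17] R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee, "Boosting the margin: a new explanation for the effectiveness of voting methods," *Ann. Statist.* 26, 1998.

[18] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," *Proc. SODA*, 2016.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

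[20] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[21] W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.

[22] E. Arias-Castro, E. J. Candès and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory* 59, 2013.
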